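# Near-Optimal Online Stochastic Packet Scheduling with a Constant Number of Samples per Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online scheduling problems whose requests have time windows and come from an arbitrary stochastic process that does not depend on the decisions. The process is accessible only through a black box that samples the future given a real or hypothetical past. The paper introduces a nested sampling algorithm N and compares it with the optimal online policy. For packet scheduling, it obtains a fraction $1-\varepsilon$ of the optimal expected profit with a number of samples per decision that depends only on $\varepsilon$ (doubly exponentially). The horizon, the deadlines, the weights, and the correlations are unrestricted. This follows from a general theorem for a fixed number of request types and a finite, recoverable server, which also allows an arbitrarily small additive loss per step. That theorem covers vehicle routing with time windows for a fixed fleet and a fixed set of locations, without capacities or service guarantees. Finally, hypothetical pasts are shown to be necessary: a bounded number of samples conditioned on the real past cannot guarantee more than $32/33$ of the optimum.

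## 1 Introduction

In many scheduling and routing applications, requests arrive over time and decisions must be taken quickly, but a simulator of future requests is available. Bent, Van Hentenryck, and Upfal [2] modeled this situation by allowing only $\mathcal O$ sampled scenarios to be optimized at each step. They observed that the uncertainty is usually independent of the decisions, and argued that few scenarios should then suffice for near-optimal decisions. Their expectation (E), consensus (C), and regret (R) algorithms perform well on packet scheduling and vehicle routing.

The analysis in [2] compares an algorithm with the offline optimum. A vanishing loss against this benchmark requires an assumption on the distribution, later made explicit as a small anticipatory gap [14]. Without it, even the best online policy may lose a constant fraction of the offline profit (see Section 5.3). The appropriate benchmark for arbitrary distributions is thus the optimal *online* policy, which knows the distribution and has unlimited computing time. The question is whether that policy can be approached under time constraints, i.e., with a budget $\mathcal O$ that does not grow with the instance.

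This paper answers the question for packet scheduling, the first application of [2]. *For every $\varepsilon>0$, a number of samples per decision depending only on $\varepsilon$ suffices to obtain a fraction $1-\varepsilon$ of the optimal online profit* (Theorem 2). The only assumption on the distribution is that this optimum is finite. The sampler must accept histories that occur in earlier samples, and Theorem 3 shows that this requirement cannot be dropped. The number of samples is very large, so the result establishes what is possible and does not provide a practical method.

There are two difficulties. Decisions are integral and the set of pending requests is unbounded, so neither convex methods nor dynamic programming apply directly. Moreover, time windows may have all lengths, so a decision may affect an arbitrarily distant future. The key step is a decomposition by window length:

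- Short windows require exact integral decisions, but only inside blocks of constant length.
- Long windows can be spread thinly over a constant number of random blocks and coordinated by prices.
- Windows of intermediate length carry little profit when the block length is random.

This decomposition is not specific to packets. Theorem 1 applies it to a fixed number of request types and any finite server that can recover from a wrong configuration, at an additional loss of $\delta$ per step for any $\delta>0$.

Section 2 defines the framework and Section 3 presents algorithm N. Section 4 contains its analysis. Sections 5 and 6 apply it to packet scheduling and vehicle routing. Section 7 discusses related work and Section 8 concludes.

## 2 The Online Stochastic Framework

*The Offline Problem.* A *scenario* is a sequence $\xi=(\xi_1,\dots,\xi_\tau)$ of observations from a countable set. It determines a finite set of requests. Request $j$ has a type in $\{1,\dots,K\}$ and a window $I_j$, which is an interval of $\ell_j\ge1$ steps in $\{1,\dots,\tau\}$. Its weight $w_j\in[0,1]$ is a fixed function of its type.

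The *server* is a finite directed graph on a set $V$ of configurations, with a home configuration $v_0$ that has a loop. Each configuration offers at most $m$ *slots*, and each slot has a type. A solution is a walk from $v_0$, with one move per step, together with a matching of its slots to requests. A slot offered at step $t$ may be matched to a request $j$ of its type with $t\in I_j$. The profit is the total weight of the matched requests.

*The Online Problem.* The scenario is random and independent of the decisions. Its length $\tau$ may be random too, and is at most some finite horizon $T$. A *history* is a nonempty prefix of positive probability. At step $t$, a policy sees the history of length $t$, makes a move, and fills the slots of its new configuration.

The history reveals the requests whose windows contain $t$, their types, and the order in which their windows end. Known deadlines are a special case. The history may also contain any side information. We write $W_\pi$ for the profit of policy $\pi$ and define
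$$\mathrm{OPT}=\sup_\pi \mathbf E[W_\pi].$$
Since randomized policies are mixtures of deterministic ones, the supremum may be restricted to deterministic policies.

*Time Constraints.* The distribution is available through a function GETSAMPLE$(h)$. For any history $h$, it returns an independent scenario conditioned on beginning with $h$. An algorithm may call it at most $\mathcal O$ times per step. In running times, arithmetic operations, random draws, and calls to the sampler have unit cost. The *instance size* is an upper bound on the encoding length of a scenario.

*Properties of the Framework.* The server must be able to return home and to catch up with another walk.

**Definition 1 (Recoverability).** *For an integer $D\ge1$, the server is $D$-recoverable if the following conditions hold.*

1. *From every configuration, some walk reaches $v_0$ in at most $D$ steps.*
2. *For every configuration $v$, some rule converts each walk from $v$ into a walk of the same length from $v_0$. The first $t$ output moves depend only on the first $t$ input moves. All but at most $D$ slots of the input walk are reproduced, at the same step and with the same type.*

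Once the walk is chosen, the matching requires no knowledge of the future. The earliest-deadline-first rule (EDF) fills each slot with the available request of its type whose window ends first.

**Lemma 1 (Glover [9]).** *For every scenario and walk, the profit of EDF is at least the weight of every fractional matching between the slots and the requests.*

*Proof.* Types do not interact and the bipartite matching polytope is integral, so it suffices to show that EDF finds a maximum matching for one type. Take a maximum matching that agrees with EDF for as long as possible, and let $\sigma$ be the first slot where they differ. EDF assigns some request $j$ to $\sigma$. Assign $j$ to $\sigma$ in the maximum matching as well. If $j$ occupied a later slot, give that slot to the previous occupant of $\sigma$, if any, whose window ends no earlier. The matching has not become smaller and agrees with EDF for longer, a contradiction. $\square$

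## 3 The Nested Algorithm

*Parameters.* Algorithm N receives an integer $s\ge1$ and a number $\delta\in(0,1]$. It sets
$$k=\lceil 11\,KmD|V|/\delta\rceil$$
and draws a block length $M$ uniformly from $\{k^9,k^{18},\dots,k^{9s}\}$. Its remaining parameters are
$$\theta=k^{-6},\qquad \Delta=k^{12}M,\qquad n=k^8\Delta^2,\qquad \eta=\frac1{k^4\Delta^2}.$$

*Blocks and Plans.* Time is divided into consecutive blocks of $M$ steps. A *plan* is a walk of length $M$ from $v_0$ to $v_0$. In the last block, the plan is truncated at step $\tau$. For a proper prefix $u$ of a plan, $A(u)$ denotes the set of configurations $a$ such that $ua$ is also a prefix of a plan.

A *block policy* $p$ gives a distribution $p(h,u)$ on $A(u)$ for every history $h$ and every prefix $u$ of length $(|h|-1)\bmod M$. Its choices may depend on all past observations, but not on its moves in earlier blocks.

*Preprocessing a Scenario.* A request is *local* if its window lies in one block, and *long* if $\ell_j\ge k^8M$. Local and long requests are called *eligible*. A complete scenario is preprocessed in three phases.

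1. **Pruning.** Scan the steps in order. At step $t$, for each type, *keep* $km$ eligible requests that have not been kept yet and whose windows contain $t$. If there are fewer, keep them all.
2. **Linking.** *Link* each kept long request $j$ to each block meeting $I_j$, independently with probability $k^8M/\ell_j$.
3. **Trimming.** Find all requests and blocks with more than $\Delta$ links, and delete all their links.

At most $Kkm\le k^2$ requests are kept at each step. Preprocessing is used only to evaluate decisions. The algorithm may serve any request of the actual input.

*The Block Problem.* Consider a preprocessed scenario $\xi$, a block $b$, and a plan $\alpha$. Let $P_b(\alpha)$ be the set of fractional matchings $y$ from the slots of $\alpha$ to the kept local requests of $b$ and the long requests linked to $b$, in which each long request receives at most $\theta$ in total. Given prices $\lambda_j\in[0,1]$ for the kept long requests, and setting $\lambda_j=0$ for local requests, define
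$$v_b(\alpha,\lambda,\xi)=\max_{y\in P_b(\alpha)}\ \sum_{j,\sigma}(w_j-\lambda_j)\,y_{j\sigma}.$$
This value lies in $[0,mM]$. The linear program involves at most $mM$ slots and $k^2M+\Delta$ requests. Ties are broken by a fixed rule.

*Policies and Prices.* For $i=1,\dots,n$, we define a block policy $p^i$ and, for every scenario $\xi$, a price vector $\lambda^i(\xi)$. The definitions use two random *tables*. The first holds the links of every scenario. The second holds a sample $S_i(h)$ from GETSAMPLE$(h)$ for every $i$ and $h$. Given $M$, all entries are independent of each other and of the input.

Initially, $p^1(h,u)$ is uniform and $\lambda^1(\xi)=0$. Round $i$ uses the following quantities.

- $U^i_b(\xi,u)$ is the expected value of $v_b(\alpha,\lambda^i(\xi),\xi)$ when the prefix $u$ is completed to a plan $\alpha$ by running $p^i$ along $\xi$ in block $b$.
- $g^i(\xi,h,u)$ is the vector $(U^i_b(\xi,ua))_{a\in A(u)}$, where $h$ is a prefix of $\xi$ ending in block $b$.
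- $y^i_b(\alpha)$ is the optimal solution defining $v_b(\alpha,\lambda^i(\xi),\xi)$.
- $X^i_j(\xi)=\sum_b\mathbf E_{\alpha\sim p^i}\big[\sum_\sigma y^i_b(\alpha)_{j\sigma}\big]$ is the expected load of the kept long request $j$.

With $\Pi$ denoting Euclidean projection onto the probability simplex or onto $[0,1]$, the updates are
$$p^{i+1}(h,u)=\Pi\big(p^i(h,u)+\eta\,g^i(S_i(h),h,u)\big),\tag{1}$$
$$\lambda^{i+1}_j(\xi)=\Pi\big(\lambda^i_j(\xi)+\eta\,(X^i_j(\xi)-1)\big).\tag{2}$$
Update (1) resembles algorithm E, since it evaluates each move against a sample. The later moves, however, are made by the previous online policy. Update (2) raises the price of a request that is used more than once in expectation.

*Nested (N).* The algorithm evaluates these recurrences on demand, as shown in Figure 1.

```
ONLINEOPTIMIZATION-N
1  draw M;
2  for each step, with observed history h
3    do if a block starts then draw i uniformly in 1..n; u ← ();
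4       p ← POLICY(i, h);
5       draw a from p(u);  u ← ua;
6       move to a and fill its slots by EDF;

POLICY(i, h)
1  if i = 1 then return the uniform distributions;
2  ξ ← S_{i-1}(h);
3  EVALUATE(i-1, ξ, the block containing step |h|);
4  return p^i(h, ·), computed by (1);

PRICE(i, ξ, j)
1  if i = 1 then return 0;
2  PRICE(i-1, ξ, j);
3  for each block b linked to j do EVALUATE(i-1, ξ, b);
4  return λ^i_j(ξ), computed by (2);

EVALUATE(i, ξ, b)
1  for each prefix h of ξ ending in b do POLICY(i, h);
2  for each request j linked to b do PRICE(i, ξ, j);
3  solve the block problem of b for every plan;
```
**Fig. 1.** The Nested Algorithm

Line 3 of the main procedure selects a round independently for each block. Lines 4–6 follow the policy of that round. A table entry is drawn when it is first needed and is then stored, which is equivalent to drawing both tables in advance. The prices depend on complete scenarios, but $p^i(h,u)$ depends on the actual input only through $h$. Hence N is an online algorithm.

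## 4 Theoretical Analysis

The analysis first shows that every online policy can be represented in the block problems with little loss. It then shows that the updates compete with this representation, and that the blocks can be executed independently. Throughout, the server is $D$-recoverable and $\kappa=\delta/11$, so that $KmD|V|/k\le\kappa$ and $k\ge11$.

*Restricting to Blocks.* The random block length makes the ineligible requests unimportant.

**Lemma 2.** *Let $\pi$ be a deterministic policy. For each $M$, there is a deterministic block policy $p^\circ$ with the following property. In every scenario, the slots of $p^\circ$ can be matched to eligible requests of total weight $W^\circ$, where*
$$\mathbf E_M[W^\circ]\ge(1-1/s)\,W_\pi-3\kappa\tau .$$

*Proof.* In each block, $p^\circ$ applies the rule of Definition 1 to the walk of $\pi$ for $M-D$ steps and then returns home. In the first block, the rule is the identity. These moves are functions of the history, so they define a block policy.

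At most $D$ slots are lost in each block after the first. At most $mD$ more are lost in each block containing more than $M-D$ steps of the scenario. Since $M\ge2D$, the total is at most $3mD\tau/M\le\kappa\tau$.

Take the matching of $\pi$ and remove the lost slots and the ineligible requests. An ineligible request with $\ell_j\le M/k$ crosses a block boundary, so it is served within $M/k$ steps of that boundary. There are at most $\tau/M$ boundaries, so these requests contribute at most $2m\tau/k\le2\kappa\tau$.

Every other ineligible request satisfies $M/k<\ell_j<k^8M$. These ranges are disjoint for the $s$ values of $M$, and the matching of $\pi$ does not depend on $M$. Their average contribution is thus at most $W_\pi/s$. $\square$

*Spreading Long Requests.* The next lemma is the main structural step. It exploits the fact that windows are intervals.

**Lemma 3.** *Suppose that the slots of a walk can be matched to eligible requests of total weight $W^\circ$. Then they have a fractional matching $x$ to kept requests, of weight at least $W^\circ-3\kappa\tau$, such that $x_{j\sigma}\le k/\ell_j$ for every long request $j$ and every slot $\sigma$.*

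*Proof.* Fix a type and let $Z$ be its set of slots. For $Y\subseteq Z$, let $Y[j]$ be the set of slots of $Y$ whose steps lie in $I_j$. Consider the flow problem with capacity 1 on each slot and on each kept request of this type. The edges at request $j$ have capacity $c_j$, where $c_j=k/\ell_j$ if $j$ is long and $c_j=1$ if $j$ is local. Let $F$ be the maximum flow value. By the max-flow min-cut theorem, some $Y\subseteq Z$ satisfies
$$F=|Z\setminus Y|+\sum_{j\text{ kept}}\min\{1,\ c_j|Y[j]|\}.$$
Let $J$ be the set of requests whose term equals 1. We extend $(Z\setminus Y)\cup J$, which has at most $F$ elements, to a vertex cover of the graph between $Z$ and all eligible requests of this type.

Let $Z_1$ be the union of the sets $Y[j]$ over kept requests $j\notin J$. If such a set is nonempty, then $j$ is long and $|Y[j]|<\ell_j/k$. Among the windows of these requests, choose a minimal subfamily with the same union. No step lies in three of its windows, because one of three intervals through a common point is contained in the union of the other two. Their lengths therefore sum to at most $2\tau$, and
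$$|Z_1|\le2\tau/k.$$
All edges to kept requests are covered by $(Z\setminus Y)\cup J\cup Z_1$.

Let $Z_2$ be the set of slots in $Y\setminus Z_1$ adjacent to an eligible request that was not kept. At the step of such a slot, pruning kept $km$ requests of this type. They are all adjacent to the slot, so they all belong to $J$. Different steps keep different requests, and a step has at most $m$ slots. Hence $|Z_2|\le|J|/k\le|Z|/k$.

Adding $Z_2$ completes the vertex cover. Every matching from $Z$ to eligible requests thus has size at most $F+2\tau/k+|Z|/k$. Multiply by the weight of the type and sum over the types. The maximum flows lose at most $(2K+m)\tau/k\le3\kappa\tau$. $\square$

Once a long request is spread in this way, a few random blocks can represent its entire window.

**Lemma 4.** *Fix a scenario and a plan $\alpha_b$ for each block, and let $x$ be as in Lemma 3. For every outcome of the links, there are solutions $y^\circ_b\in P_b(\alpha_b)$ that together give each request a load of at most 1. Their total weight, in expectation over the links, is at least the weight of $x$ minus $3\kappa\tau$.*

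*Proof.* Consider the links before trimming. For a local request, set $y_{j\sigma}=x_{j\sigma}$. For a long request, set
$$y_{j\sigma}=x_{j\sigma}\,\frac{\ell_j}{k^8M}$$
if $j$ is linked to the block of $\sigma$, and $y_{j\sigma}=0$ otherwise. Then $\mathbf E[y]=x$, and a long request receives at most $m/k^7\le\theta$ from any one block.

The load of each slot or request has mean at most 1, and its random part is a sum of independent variables in $[0,\theta]$. Its variance is thus at most $\theta$, and its expected excess over 1 is at most $\sqrt\theta$. Decrease $y$ until all loads are at most 1. The expected loss is at most
$$(k^2+m)\,\tau\sqrt\theta\le2\tau/k\le2\kappa\tau.$$

A long request meets at most $\ell_j/M+2\le2\ell_j/M$ blocks, so the expected total number of links is at most $2k^{10}\tau$. In expectation, trimming therefore selects at most $2k^{10}\tau/\Delta$ requests and at most as many blocks. Setting $y$ to zero on the deleted links costs at most 1 per selected request and $mM$ per selected block. The expected loss is at most $4m\tau/k^2\le\kappa\tau$. $\square$

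*Bounding the Loss of the Updates.* We use the regret bound for projected gradient ascent [20]. Let $z^{i+1}=\Pi(z^i+\eta g^i)$ on a closed convex set of squared diameter at most 2, where $\|g^i\|\le\Delta$. For every point $z$ of the set,
$$\|z^{i+1}-z\|^2\le\|z^i-z\|^2-2\eta\langle g^i,z-z^i\rangle+\eta^2\Delta^2 .$$
Summing over $i$ gives
$$\frac1n\sum_{i=1}^n\langle g^i,z-z^i\rangle\le\frac1{\eta n}+\frac{\eta\Delta^2}2\le\frac2{k^4}.\tag{3}$$
This applies to (1), whose gradients have norm at most $mM|V|\le\Delta$. It also applies to (2), because $0\le X^i_j\le\theta\Delta$.

For a block policy $p$, define the Lagrangian
$$L(p,\lambda,\xi)=\sum_j\lambda_j+\sum_b\mathbf E_{\alpha\sim p}\big[v_b(\alpha,\lambda,\xi)\big],$$
and let $\bar L(\xi)=\frac1n\sum_{i=1}^nL(p^i,\lambda^i(\xi),\xi)$.

**Lemma 5.** *Fix $M$ and a deterministic block policy $p^\circ$. With expectations taken over the input and the tables,*
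$$\mathbf E[\bar L(\xi)]\ge\frac1n\sum_{i=1}^n\mathbf E\big[L(p^\circ,\lambda^i(\xi),\xi)\big]-\frac2{k^4}\,\mathbf E[\tau].$$

*Proof.* At history $h$, let $u_h$ be the prefix that $p^\circ$ has followed in the current block, and let $e_h$ be the unit vector of its next move. By definition, for a prefix $h$ of $\xi$ ending in block $b$,
$$U^i_b(\xi,u)=\langle g^i(\xi,h,u),\,p^i(h,u)\rangle.$$
Telescoping $U^i_b$ along the plan of $p^\circ$ in each block gives
$$L(p^\circ,\lambda^i(\xi),\xi)-L(p^i,\lambda^i(\xi),\xi)=\sum_{h\text{ prefix of }\xi}\big\langle g^i(\xi,h,u_h),\ e_h-p^i(h,u_h)\big\rangle .$$

The functions $p^i$, $\lambda^i$, and $g^i$ are determined by the links and the samples of rounds before $i$. Given these, $S_i(h)$ has the same distribution as the input conditioned on beginning with $h$. The expectation of the right-hand side is therefore
$$\sum_h\Pr(h)\ \mathbf E\big\langle g^i(S_i(h),h,u_h),\ e_h-p^i(h,u_h)\big\rangle,$$
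where $\Pr(h)$ is the probability that the input begins with $h$. Average over $i$, apply (3) for each $h$, and use $\sum_h\Pr(h)=\mathbf E[\tau]$. $\square$

*Bounding the Loss of the Execution.* Different blocks may compete for the same long request. Since each uses only a fraction $\theta$ of it, these conflicts average out.

**Lemma 6.** *Fix $M$, the tables, and the input $\xi$. Over its remaining random choices, algorithm N has expected profit at least $\bar L(\xi)-3m\tau/k^2$.*

*Proof.* Let $i_b$ and $\alpha_b$ be the round and the plan that N uses in block $b$. The pairs $(i_b,\alpha_b)$ are independent across blocks. Combine the solutions $y^{i_b}_b(\alpha_b)$. Let $G$ be their total weight and $X_j$ the load they give to the kept long request $j$.

Only these loads can violate the matching constraints. Removing their excess and applying Lemma 1 gives
$$W_{\mathrm N}\ge G-\sum_j(X_j-1)^+.\tag{4}$$

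The load $X_j$ has mean $\bar X_j=\frac1n\sum_iX^i_j$ and is a sum of independent variables in $[0,\theta]$. Its variance is at most $\theta\bar X_j$, so
$$\mathbf E(X_j-1)^+\le(\bar X_j-1)^++\sqrt{\theta\bar X_j}.$$
There are at most $k^2\tau$ kept requests and $\sum_j\bar X_j\le m\tau$. By the Cauchy–Schwarz inequality, the square roots sum to at most $\tau\sqrt m/k^2$.

Applying (3) to the price of $j$, with the better comparison point in $\{0,1\}$, gives
$$(\bar X_j-1)^+\le\frac1n\sum_i\lambda^i_j\,(X^i_j-1)+\frac2{k^4}.$$
Finally, by the definition of $L$,
$$\bar L(\xi)=\mathbf E[G]-\frac1n\sum_i\sum_j\lambda^i_j\,(X^i_j-1).$$
Substituting in (4) yields $\mathbf E[W_{\mathrm N}]\ge\bar L(\xi)-(2+\sqrt m)\tau/k^2$. $\square$

*The General Guarantee.* The lemmas combine as follows.

**Theorem 1.** *Consider a $D$-recoverable server with configuration set $V$, at most $m$ slots per step, and $K$ request types with weights in $[0,1]$. For every input distribution, every integer $s\ge1$, and every $\delta\in(0,1]$,*
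$$\mathbf E[W_{\mathrm N}]\ge(1-1/s)\,\mathrm{OPT}-\delta\,\mathbf E[\tau].$$
*At each step, algorithm N draws at most $\exp(k^{27s+44})$ samples, where $k=\lceil11KmD|V|/\delta\rceil$. Its time per step is at most a function of $k$ and $s$ times a fixed polynomial in the instance size.*

*Proof.* Fix a deterministic policy $\pi$. Lemmas 2, 3, and 4 give a block policy $p^\circ$ and solutions $y^\circ_b$ for its plans, whose total weight $G^\circ$ satisfies
$$\mathbf E[G^\circ]\ge(1-1/s)\,\mathbf E[W_\pi]-9\kappa\,\mathbf E[\tau].$$
These solutions give each request a load of at most 1. Hence $L(p^\circ,\lambda,\xi)\ge G^\circ$ for all nonnegative prices, including prices that depend on the tables. Lemmas 5 and 6 lose a further $(2/k^4+3m/k^2)\,\mathbf E[\tau]\le\kappa\,\mathbf E[\tau]$. Since $11\kappa=\delta$, taking the supremum over $\pi$ proves the first claim.

A call to POLICY or PRICE makes at most $1+\Delta(M+\Delta)\le3\Delta^2$ such calls for the previous round. One decision thus generates at most $(3\Delta^2)^n$ calls. Since $\Delta\le k^{9s+12}$, this is at most $\exp(n\Delta)\le\exp(k^{27s+44})$. Each call draws and preprocesses at most one scenario. Apart from this and the table lookups, it solves at most $\Delta|V|^M$ block problems and performs work depending only on $k$ and $s$. $\square$

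## 5 Packet Scheduling

This section removes both the bound on the number of types and the additive loss for packet scheduling.

### 5.1 The Problem

At each step $t\le T$, finitely many packets arrive, each with a positive rational weight and a deadline. One packet may be sent per step, and a packet is lost if it has not been sent by its deadline. The profit is the total weight sent. The arrival process is arbitrary and is accessed through GETSAMPLE.

The problem studied in [2, 4] is the special case where all packets have the same lifetime and each packet class is generated by its own hidden Markov model. For these models, GETSAMPLE can be implemented in polynomial time by forward filtering.

### 5.2 The Approximation Scheme

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is an online packet scheduling algorithm whose expected profit is at least $(1-\varepsilon)\,\mathrm{OPT}$ for every arrival distribution with finite $\mathrm{OPT}$. At each step, it makes at most*
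$$\exp\exp\big(O(\varepsilon^{-2}\log(2/\varepsilon))\big)$$
*calls to* GETSAMPLE. *Its time per step is at most a function of $\varepsilon$ times a fixed polynomial in the instance size.*

*Proof.* The idea is to separate the weights into groups and give each group its own steps, in a way that does not depend on the decisions.

*Groups.* Let $s=\lceil5/\varepsilon\rceil$ and draw $r$ uniformly from $\{0,\dots,s-1\}$. For each integer $g$, let $B_g=s^{r+1+gs}$. Group $g$ consists of the packets with weights in $[B_g,s^{s-1}B_g)$. The other packets are discarded. Each packet is discarded with probability $1/s$, and every weight in a group below $g$ is less than $B_g/s$.

*Ownership.* Simulate a *shadow* schedule on the remaining packets. At each step, it selects the highest group in which it has a pending packet and sends the earliest-deadline packet of that group. This group *owns* the step. Given $r$, ownership is a function of the history. Let $\tau_g$ be the number of steps owned by $g$. The shadow schedule is an online policy, so
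$$\sum_gB_g\,\mathbf E[\tau_g]\le\mathrm{OPT}.\tag{5}$$

*The algorithm.* Each group defines an instance of Section 2 on the steps it owns. Its $i$th observation is the full history at its $i$th owned step. The owned steps at which a packet is available form an interval in this sequence, and the deadlines give the order in which these intervals end. Conditioning on a history of the group is the same as conditioning on its last observation. One call to the original sampler, followed by a simulation of the shadow schedule, therefore provides one sample for the group.

Round the weights in group $g$ down to multiples of $B_g/s$, which loses at most a fraction $1/s$. Measured in units of $s^{s-1}B_g$, they form at most $K=s^s$ types with weights in $[0,1]$. The server is the complete directed graph, with loops, on an idle home configuration and one configuration per type. It has $m=D=1$.

Run a separate copy of N for each group, with parameters $s$ and $\delta=s^{-s}$. At most one copy acts at each step and $k\le22s^{3s}$, so Theorem 1 gives the stated bounds on samples and time.

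Let $\mathrm{OPT}_g$ be the online optimum of the instance of group $g$, converted back to the original units. By Theorem 1 and (5), the expected profit given $r$ is at least
$$(1-1/s)\sum_g\mathrm{OPT}_g-\mathrm{OPT}/s.\tag{6}$$

*Comparison.* Fix a deterministic policy $\pi$ for the original problem. Call a step *free* for $g$ if no higher group owns it. Define a policy $\pi_g$ that acts only at these steps. If $\pi$ sends a packet of group $g$ that $\pi_g$ has not yet sent, then $\pi_g$ sends it. Otherwise, $\pi_g$ sends any of its pending packets of group $g$, if it has one. Thus $\pi_g$ sends every packet of group $g$ that $\pi$ sends at a free step.

We claim that $\pi_g$ sends only at steps owned by $g$. This follows from an invariant: for each $d$, the shadow schedule has at least as many pending packets of group $g$ with deadline at least $d$ as $\pi_g$ has.

Arrivals and expirations preserve the invariant, and neither schedule sends from group $g$ at a step that is not free. At a free step, there is nothing to prove if $\pi_g$ has no pending packet. Otherwise, both schedules send a packet of group $g$. Let $e$ be the deadline of the shadow's packet. For $d>e$, the shadow's count is unchanged. For $d\le e$, its new count is its previous total minus one, which is at least the new total of $\pi_g$. This proves the claim, so $\pi_g$ is a policy for the instance of group $g$.

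Now consider a packet that $\pi$ sends, that is not discarded, and that no $\pi_g$ sends. Policy $\pi$ sends it at a step owned by some higher group $g'$, so its weight is less than $B_{g'}/s$. By (5), such packets have expected total weight at most $\mathrm{OPT}/s$. Discarding and rounding each cost at most $\mathrm{OPT}/s$ in expectation as well. Taking the supremum over $\pi$,
$$\mathbf E_r\Big[\sum_g\mathrm{OPT}_g\Big]\ge(1-3/s)\,\mathrm{OPT}.$$
With (6), the expected profit is at least $(1-5/s)\,\mathrm{OPT}$. $\square$

### 5.3 The Need for Nested Sampling

An algorithm is *flat* if it accesses the distribution only through samples conditioned on what has actually been observed. Algorithms E, C, and R are flat. The next result shows that no way of processing such samples can replace nesting.

**Theorem 3.** *Let $\rho>32/33$. For every flat algorithm that draws at most a fixed number $\mathcal O$ of samples per step, there is a packet scheduling instance with three steps on which its expected profit is less than $\rho\,\mathrm{OPT}$.*

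*Proof.* Let $q$ be a large even integer, $z$ a uniform element of $\{1,\dots,q\}$, and $\beta$ a bit. The arrivals, written as (weight, deadline), are as follows.

| Step | Arrivals |
|---|---|
| 1 | $(3,1)$ and $(8,3)$ |
| 2 | $(4,2)$ and $(z/q,2)$ |
| 3 | $(8,3)$ if $\beta=1$ |

In distribution $F_0$, the bit $\beta$ is fair and independent of $z$. In distribution $F_\varphi$, we have $\beta=\varphi(z)$, where $\varphi$ equals 1 on exactly half of its domain.

The best expected profit after sending the packet of weight 8 at step 1 is 16 under every one of these distributions. The best expected profit without doing so is 15 under $F_0$. It is 17 under $F_\varphi$, where $\beta$ is determined at step 2. The online optima are therefore 16 and 17.

Choose $\varphi$ uniformly at random. As $q\to\infty$, the samples drawn before the first decision have distinct values of $z$ with probability tending to 1, and their bits tend to independent fair bits. Their law thus has total variation distance $o(1)$ from their law under $F_0$.

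Let $x$ be the probability that the algorithm sends the packet of weight 8 first under $F_0$. Its expected profit under $F_0$ is at most $15+x$. For some $\varphi$, its expected profit under $F_\varphi$ is at most $17-x+o(1)$. For large $q$, the sum is less than $\rho\,(16+17)$, so one of the two instances proves the theorem. $\square$

Under $F_0$, the expected offline optimum is $17.5$ while the online optimum is 16. Independent repetitions make this gap linear in the horizon. The benchmark in Theorem 2 therefore cannot be replaced by the offline optimum.

## 6 Vehicle Routing with Time Windows

*Problem Formulation.* There are $m$ vehicles, initially at a depot, and a finite set of locations. Travel times between distinct locations are integers in $[1,d]$. Each of $K$ customer types specifies a location, an integer service time in $[1,d]$, and a weight in $[0,1]$.

Each customer has an arbitrary window in which its service must start, and is announced no later than the start of that window. A free vehicle may wait one step, drive to another location, or start a service at its current location. These activities cannot be interrupted. Vehicles have no capacity limit and need not finish at the depot, and customers are not promised service when they call. The profit is the total weight of the services started in $T$ steps.

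**Corollary 1.** *Fix the fleet, the locations, the travel times, the customer types, and $\varepsilon,\delta\in(0,1)$. For every arrival distribution, algorithm N obtains expected profit at least $(1-\varepsilon)\,\mathrm{OPT}-\delta T$ in this routing problem. Its number of samples per step is independent of $T$, the windows, the number of customers, and the distribution.*

*Proof.* A configuration records the activity of each vehicle and the time spent on it. A service offers one slot in its first step, and a service whose slot stays empty amounts to waiting. In the home configuration, all vehicles wait at the depot. Home can be reached from any configuration in at most $2d$ steps.

To follow another walk from home, each vehicle first drives to the place where its counterpart's current activity ends, and waits there if it is early. It then lags by at most $d$ steps. While the lag is positive, it repeats the drives of its counterpart and skips the waits and services. Skipping an activity of duration $p$ reduces a lag $l$ to $(l-p)^+$, and the vehicle waits for the remaining $(p-l)^+$ steps. Once the lag is zero, it copies its counterpart.

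This rule uses no future information and skips at most $d$ services per vehicle. The server is thus $2dm$-recoverable, and Theorem 1 applies with $s=\lceil1/\varepsilon\rceil$. $\square$

## 7 Related Work

Sampling for packet scheduling was proposed by Chang, Givan, and Chong [4], and the model of time constraints comes from [2]. Mercier and Van Hentenryck [14] bounded the loss of the expectation algorithm in terms of the anticipatory gap. Without distributional information, the optimal deterministic competitive ratio is the golden ratio [18]. Randomized algorithms achieve $e/(e-1)$ [6], and $4/3$ for agreeable deadlines [12], while the lower bound is $5/4$ [7]. These algorithms give constant-factor approximations of the online optimum. We know of no earlier approximation scheme for arbitrary deadlines and correlated arrivals.

Sparse sampling [13] applies to general decision processes but takes time exponential in the horizon. Sampling-based approximation algorithms are known for a fixed number of stages [17] and for optimal stopping [5]. For general online bipartite matching, approximating the optimal online policy beyond some constant is PSPACE-hard, even with independent arrivals [15].

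The closest results are those of Cetin, Chen, and Goldberg [3] and Zhang and Jaillet [19]. They evaluate stochastic gradient iterates on demand in a scenario tree, and thereby obtain horizon-independent sampling effort for classes of linear and convex programs with additive error. Algorithm N uses their idea, which is also related to local simulation in sublinear algorithms [16]. The contribution here is the reduction that makes the idea applicable to integral decisions with windows of unbounded length, and that gives a purely multiplicative guarantee for packet scheduling.

Several other ingredients have precedents. Anari et al. [1] treat small constraints exactly and large ones in expectation for laminar Bayesian selection with independent values. The random choices of scale are instances of shifting [11]. Lemmas 3 and 4 construct a sparse graph that approximately preserves matchings, in the spirit of the matching covers of [10]. Running a regret minimizer at every state, as in Lemma 5, follows Even-Dar, Kakade, and Mansour [8].

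## 8 Conclusion

This paper showed that the optimal online policy for stochastic packet scheduling can be approximated to any fixed accuracy with a constant number of conditional samples per decision. Some of these samples must be conditioned on hypothetical histories. With an additional loss of $\delta$ per step, the same conclusion holds for fixed recoverable servers with a fixed number of request types, including a form of vehicle routing with time windows.

Two questions remain open. The first is the true dependence on the accuracy, since the bound proved here is doubly exponential. The second is whether the routing result extends to vehicle capacities and to service guarantees, where customers must be accepted or rejected when they call.
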